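# A Converse of Neumann Bracketing for Planar Diffusion Problems with Arbitrary Contrasts in the Coefficients

Claude

*Autonomous unpublished manuscript*

In a medium of sand and shale layers, the diagonally scaled diffusion matrix has one small eigenvalue for each enclosed sand layer, because the Neumann problem on a layer has only one slow mode. We show that in two dimensions this mechanism accounts for the small eigenvalues of every medium. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues, after diagonal scaling, of a symmetric diagonally dominant M-matrix with a planar graph. For every $k$ and $0<\varepsilon\le1$, the unknowns can be divided into at most $(1+\varepsilon)k$ connected subdomains and a possibly empty remainder. The second Neumann eigenvalue of each subdomain is at least $c\varepsilon^{10}\lambda_{k+1}$, and so is the first eigenvalue of the remainder, which keeps its Dirichlet conditions. The constant $c$ is independent of the coefficients, the geometry, the mesh and $k$. For an arbitrary graph with $m$ nodes, $k$ subdomains suffice with a loss of $O(k^{10}\log^4m)$. A three-dimensional example shows that a loss of order $k$ cannot be avoided. For deflated ICCG the subdomains provide projection vectors and a guaranteed bound on the energy norm of the error. The proof establishes existence and does not give a practical partitioning algorithm.

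*Key Words:* porous media; discontinuous coefficients; Neumann bracketing; weighted Poincaré inequality; planar graphs; deflation; preconditioned conjugate gradients.

## 1. INTRODUCTION

The computation of fluid pressure in the subsurface leads to diffusion equations whose coefficient varies over many orders of magnitude. After discretization and diagonal or incomplete Choleski (IC) preconditioning, some very small eigenvalues remain. They delay the conjugate gradient method and can hide a large error behind a small residual.

Vuik, Segal, and Meijerink [21] explained these eigenvalues for straight, alternating layers of sand and shale. As the contrast tends to infinity, each enclosed sand layer becomes a Neumann problem. Its constant mode gives one small eigenvalue, and its other modes stay away from zero. Hence the small eigenvalues can be counted by counting layers, and removed with one projection vector per layer. Their paper ends by asking how to treat general configurations.

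A general permeability field has no evident layers. It may take a continuum of values, and its spectrum need not have a gap. The underlying question is therefore structural. If the scaled matrix has only $k$ eigenvalues below some level, does the domain consist of about $k$ connected regions, each of which *by itself* has only one eigenvalue below a comparable level? The opposite implication is classical Neumann bracketing [3].

In Section 2 the question is made precise for symmetric diagonally dominant M-matrices. In Section 3 it is reduced to a problem about cuts, which is solved in Section 4. For planar graphs the answer is affirmative: $(1+\varepsilon)k$ regions suffice, together with a remainder that has no small eigenvalue, and the level changes by a factor depending only on $\varepsilon$. For other graphs we obtain $k$ regions and a factor polynomial in $k$ and in the logarithm of the number of unknowns. Section 5 gives the consequences for deflated ICCG. In Section 6 we show that the planar result is false in three dimensions.

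The count of small eigenvalues has been extended to more general inclusions and to other preconditioners in [7, 9, 22]. These results start from given regions of high permeability. Contrast-independent Poincaré inequalities on a given subdomain hold under a quasi-monotonicity condition [19]. Contrast-independent bounds for the recent algebraic coarse spaces of [4] also require assumptions on the coefficient. Spectral coarse spaces [7, 20] avoid such assumptions by using several computed eigenvectors per subdomain.

Local Neumann eigenvalues are the quantities in the standard bounds for subdomain deflation [6, 17] and aggregation multigrid [16]. A lower bound for them implies the weak approximation property of piecewise constants, but it is a stronger statement. That property compares a total approximation error with the total energy, and it can hold for disconnected sets whose local problems have many zero eigenvalues.

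Descriptions of the spectrum by partitions are known for intervals and trees [5]. For general graphs the closest result we know is that of Oveis Gharan and Trevisan [18], who find at most $k$ parts with inner conductance at least of order $\lambda_{k+1}/k^2$. Cheeger's inequality then gives local eigenvalues of order $\lambda_{k+1}^2/k^4$. In a diffusion problem this square can cost a power of the mesh size or of the contrast. Our bounds are linear in $\lambda_{k+1}$. Higher-order Cheeger inequalities [12, 13] produce sets that are weakly coupled to their surroundings, but do not bound the Neumann eigenvalues inside them.

## 2. STATEMENT OF THE PROBLEM

We consider discretizations of
$$-\operatorname{div}(\sigma\nabla p)=f. \tag{1}$$
Let $V$ be the set of $m$ unknowns. An extra node $o$, at which every vector vanishes, represents the Dirichlet boundary. Put $\bar V=V\cup\{o\}$. We assume that the symmetric matrix $A$ satisfies
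$$u^{\mathrm T}Au=\sum_{xy\in\bar E}c_{xy}(u_x-u_y)^2,\qquad c_{xy}>0,\quad u_o=0, \tag{2}$$
where $\bar E$ is a set of edges on $\bar V$. These are the symmetric, weakly diagonally dominant M-matrices, singular ones included.

Let $G$ be the graph on $V$ obtained by deleting $o$. The words *adjacent*, *connected* and *planar* always refer to $G$. The five-point matrices of [21] have the form (2) with $G$ planar, for any positive elementwise permeability. So do two-dimensional two-point finite volume matrices and linear finite element matrices on nonobtuse triangles. A backward Euler step with a lumped mass matrix only adds edges to $o$.

Let $D=\operatorname{diag}(d_x)$ be any positive diagonal matrix, for instance the diagonal of $A$. The eigenvalues of $D^{-1}A$ are $\lambda_1\le\dots\le\lambda_m$. For $\Omega\subseteq\bar V$, let $\mathcal E_\Omega(u)$ be the part of the sum (2) over edges with both ends in $\Omega$. For $\Omega\subseteq V$ define
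$$\theta(\Omega)=\min_u\frac{\mathcal E_\Omega(u)}{\min_{a\in\mathbb R}\sum_{x\in\Omega}d_x(u_x-a)^2},\qquad
\theta_0(\Omega)=\min_u\frac{\mathcal E_{\Omega\cup\{o\}}(u)}{\sum_{x\in\Omega}d_xu_x^2}. \tag{3}$$
The minima are over vectors with nonzero denominator, and equal $\infty$ if there are none. Thus $\theta(\Omega)$ is the second Neumann eigenvalue of $\Omega$, which is positive only if $\Omega$ is connected. The number $\theta_0(\Omega)$ is the first eigenvalue when the original Dirichlet conditions are kept.

A *decomposition with $n$ subdomains* is a partition $V=\Omega_0\cup\Omega_1\cup\dots\cup\Omega_n$ in which only $\Omega_0$ may be empty. Its *quality* is
$$\Theta=\min\{\theta_0(\Omega_0),\theta(\Omega_1),\dots,\theta(\Omega_n)\}.$$
In the model of [21] one can take the top sand layer as $\Omega_0$, and each further sand layer, with the shale above it, as a subdomain.

If $\sum_{x\in\Omega_i}d_xu_x=0$ for $i=1,\dots,n$, then
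$$u^{\mathrm T}Au\ \ge\ \mathcal E_{\Omega_0\cup\{o\}}(u)+\sum_{i=1}^n\mathcal E_{\Omega_i}(u)\ \ge\ \Theta\,u^{\mathrm T}Du. \tag{4}$$
By the min-max principle, $\Theta\le\lambda_{n+1}$ for $n<m$. This is Neumann bracketing. We want to reverse it.

Some additional subdomains are necessary if the constant is to be independent of $k$. A star with $k$ leaves, unit conductances and $D=I$ has $\lambda_{k+1}=k+1$, while every set of two or more of its nodes has $\theta\le2$.

## 3. REDUCTION TO A CUT PROBLEM

On a homogeneous square of $H\times H$ nodes, $\theta$ is of order $H^{-2}$, while the ratio of a bisecting cut to the volume is of order $H^{-1}$. If every edge is given the capacity $1/H$ and every node the weight $1/H^2$, this ratio becomes of order one, and the square in Cheeger's inequality is harmless. We show that such a normalization exists for every medium.

We use one published result on graph partitioning.

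**Padded partitions** [1, 2, 11]. *There is a number $\beta\ge1$ with the following property. Give the edges of $G$ nonnegative lengths, let* dist *be the shortest path distance, and let $\Delta>0$. Then there is a random partition of $V$ into clusters of* dist-*diameter at most $\Delta$ such that, for all $x\in V$ and $r>0$,*
$$\operatorname{Prob}\{\text{some }y\text{ with }\operatorname{dist}(x,y)\le r\text{ is outside the cluster of }x\}\le\beta r/\Delta. \tag{5}$$
*For planar graphs $\beta$ is an absolute constant. For arbitrary graphs $\beta=O(\log 2m)$.*

Edges of length zero may be contracted before this result is applied, and different components are treated separately.

Fix $1\le k<m$ with $\lambda=\lambda_{k+1}>0$. Let $0<\eta\le1/2$ and $\tau=\eta^4/(512\beta^2)$. Given numbers $\ell_e\in[0,1]$ for $e\in\bar E$, define edge capacities and node weights by
$$w_e=c_e\ell_e,\qquad \nu_x=\tau\lambda d_x+\sum_{e\ni x}c_e\ell_e^2\quad(x\in V). \tag{6}$$
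For node weights we write $\nu(S)=\sum_{x\in S}\nu_x$. The total capacity between disjoint sets is $w(S,T)$, and $w(\partial S)=w(S,\bar V\setminus S)$.

The quadratic term in (6) is suggested by the description of Hardy-type inequalities through vector fields [14]. The localization in the next proof follows Lee, Oveis Gharan, and Trevisan [12].

**LEMMA 3.1.** *The numbers $\ell_e$ can be chosen so that every family of disjoint nonempty sets $S\subseteq V$ with $w(\partial S)\le\eta\,\nu(S)$ has at most $k/(1-\eta)^3$ members.*

*Proof.* For a family $\mathcal S$ of disjoint nonempty subsets of $V$, put
$$\Phi(\ell,\mathcal S)=\sum_{S\in\mathcal S}\frac{\nu(S)-w(\partial S)}{d(S)}.$$
A set as in the lemma contributes at least $(1-\eta)\tau\lambda$. It therefore suffices to find $\ell$ such that $\Phi(\ell,\mathcal S)\le\tau\lambda k/(1-\eta)^2$ for all $\mathcal S$. There are finitely many families, and $\Phi$ is continuous and convex in $\ell$. By the minimax theorem it is enough to find, for each probability distribution of $\mathcal S$, an $\ell$ for which this bound holds in expectation.

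Let $p_S=\operatorname{Prob}\{S\in\mathcal S\}$, so that $\sum_{S\ni x}p_S\le1$ for each $x$. Define vectors $F_x$, indexed by the sets $S$, by $F_x(S)=p_S/d(S)$ if $x\in S$ and $F_x(S)=0$ otherwise. In particular $F_o=0$. For $e=xy\in\bar E$ put
$$a_x=\|F_x\|_1,\qquad \rho_e=\frac{\|F_x-F_y\|_1}{a_x+a_y}\in[0,1],$$
with $0/0=0$, and let
$$J=\sum_{x\in V} d_xa_x=\sum_Sp_S,\qquad W=\sum_{e=xy\in\bar E}c_e\rho_e^2(a_x+a_y).$$
The choice $\ell_e=\rho_e/2$ gives
$$\mathbb E\,\Phi=\tau\lambda J+\sum_{e=xy}c_e(a_x+a_y)(\ell_e^2-\ell_e\rho_e)=\tau\lambda J-W/4. \tag{7}$$

To bound $J$, apply (5) with lengths $\rho_e$, diameter $\Delta=\eta/4$ and radius $r=\eta^2/(4\beta)$. For $x$ in a cluster $Q$ set
$$\chi_x=\min\{1,\operatorname{dist}(x,V\setminus Q)/r\},\qquad f_Q(x)=\chi_x\sqrt{a_x},$$
and let $f_Q$ vanish outside $Q$. Each $\chi_x$ equals one with probability at least $1-\eta$. We can therefore fix a partition with
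$$\sum_Q\|f_Q\|_D^2\ge(1-\eta)J. \tag{8}$$

Let $x,z$ lie in one cluster $Q$, and let $a^*$ be the maximum of $a$ on a shortest path between them. The vectors $F$ at any two nodes of this path differ in norm by at most $2\Delta a^*=\eta a^*/2$. Hence $a^*\le2a_x$ and $\|F_x-F_z\|_1\le\eta a_x$. It follows that $\sum_{S\ni z}F_x(S)\ge(1-\eta)a_x$. Multiplying by $d_x$ and summing over $x\in Q$, we find
$$(1-\eta)\|f_Q\|_D^2\le\sum_{S\ni z}\sum_{x}d_xF_x(S)=\sum_{S\ni z}p_S\le1. \tag{9}$$

Next, every edge $e=xy\in\bar E$ satisfies
$$\sum_Q\bigl(f_Q(x)-f_Q(y)\bigr)^2\le4r^{-2}\rho_e^2(a_x+a_y). \tag{10}$$
If $x,y$ are in the same cluster, this follows from $|\sqrt{a_x}-\sqrt{a_y}|\le\rho_e\sqrt{a_x+a_y}$, $|\chi_x-\chi_y|\le\rho_e/r$ and $r\le1$. If they are in different clusters, then $\chi_x,\chi_y\le\rho_e/r$. If $y=o$, the left side is at most $a_x=\rho_e^2a_x$.

Let $v_1,\dots,v_k$ be $D$-orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$. Then
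$$\|f_Q\|_D^2\le\sum_{j=1}^k(f_Q,v_j)_D^2+\lambda^{-1}f_Q^{\mathrm T}Af_Q.$$
The $f_Q$ have disjoint supports, so (9) and Bessel's inequality give $\sum_Q(f_Q,v_j)_D^2\le1/(1-\eta)$. Summing over $Q$ and using (8) and (10), we obtain
$$J\le\frac{k}{(1-\eta)^2}+\frac{8W}{r^2\lambda}.$$
Since $\tau=r^2/32$, substitution in (7) gives $\mathbb E\,\Phi\le\tau\lambda k/(1-\eta)^2$. ∎

Given positive node weights $\mu$, we call $X\subseteq V$ *$\alpha$-expanding for $\mu$* if
$$w(T,X\setminus T)\ge\alpha\min\{\mu(T),\mu(X\setminus T)\}\qquad\text{for all }T\subseteq X.$$
Cheeger's argument takes us back from cuts to eigenvalues.

**LEMMA 3.2.** *Let $w,\nu$ be given by (6). If $\Omega$ is $\alpha$-expanding for $\nu$, then $\theta(\Omega)\ge\alpha^2\tau\lambda/2$. If $w(T,(\Omega\setminus T)\cup\{o\})\ge\alpha\nu(T)$ for all $T\subseteq\Omega$, then $\theta_0(\Omega)\ge\alpha^2\tau\lambda/2$.*

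*Proof.* In the first case subtract a constant from $u$ so that zero is a $\nu$-median on $\Omega$. Apply the hypothesis to the level sets of $u|u|$ and integrate. With sums over the nodes and edges in $\Omega$, this gives
$$\alpha\sum\nu_xu_x^2\le\sum c_{xy}\ell_{xy}|u_x-u_y|\,(|u_x|+|u_y|)\le\mathcal E_\Omega(u)^{1/2}\Bigl(2\sum\nu_xu_x^2\Bigr)^{1/2}.$$
The last step uses the Cauchy–Schwarz inequality and (6). The claim follows from $\nu_x\ge\tau\lambda d_x$. In the second case make the same calculation on $\Omega\cup\{o\}$, without subtracting a constant. ∎

## 4. A CHOICE OF SUBDOMAINS

We now know that only a few disjoint sets are weakly coupled to their surroundings. We have to deduce that $V$ consists of a few expanding sets. Repeated bisection along small cuts does not achieve this, since its losses accumulate and it may create many fragments. We first extract a single expanding set with a constant loss, then decompose arbitrary sets, and finally merge the fragments.

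In Lemmas 4.1–4.4 the capacities $w\ge0$ and the positive node weights are arbitrary. The three rounds of cutting in Lemma 4.2, which end in a forbidden minor, are modelled on Klein, Plotkin, and Rao [11], who cut by distance. The use of minimal sets is related to the strips of [10]. The splitting of a non-expanding set is as in [18].

**LEMMA 4.1.** *Let $U\subseteq V$ have positive weights $\mu$, and let $\varphi>0$. There is a partition of $U$ that cuts edges of total capacity at most $\varphi\mu(U)$ and has the following property. For each part $S$ there is a connected or empty set $R(S)\subseteq U\setminus S$ such that every nonempty $T\subsetneq S$ with $w(T,S\setminus T)\le\varphi\mu(T)$ is adjacent to $R(S)$.*

*Proof.* Treat each component $H$ of $U$ separately. Call a nonempty $S\subseteq H$ admissible if $H\setminus S$ is connected or empty and $w(S,H\setminus S)\le\varphi\mu(S)$. The set $H$ is admissible. Remove an admissible set $S$ that is minimal under inclusion, put $R(S)=H\setminus S$, and repeat with $R(S)$ in place of $H$. The capacity bound is immediate.

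Suppose that a set $T$ as in the statement is not adjacent to $R=R(S)$. Let $R'$ be the component of $H\setminus T$ containing $R$, or any component if $R$ is empty. Then $R'\supsetneq R$. Indeed, a nonempty $R$ has a neighbor in $S$, and this neighbor is not in $T$. Thus $S'=H\setminus R'$ satisfies $T\subseteq S'\subsetneq S$. Every edge from $S'$ to $R'$ joins $T$ to $S\setminus T$, so $w(S',R')\le\varphi\mu(T)\le\varphi\mu(S')$. This contradicts the minimality of $S$. ∎

Put $\gamma=10^4$ if $G$ is planar, and $\gamma=2+2\log_2m$ otherwise.

**LEMMA 4.2.** *Let $U\subseteq V$ be nonempty with positive weights $\mu$, and let $\alpha>0$. There is a nonempty $X\subseteq U$, $\alpha$-expanding for $\mu$, such that*

(i) $w(X,U\setminus X)\le\gamma\alpha\mu(X)$;

(ii) $w(T,U\setminus X)\le\gamma\,w(T,X\setminus T)$ *whenever $T\subseteq X$ and $\mu(T)\le\mu(X)/2$.*

*Proof.* Let $G$ be planar and put $\varphi_j=10^{4-j}\alpha$ for $j=1,\dots,4$. Apply Lemma 4.1 to $U$ with $\varphi_1$, then to each part with $\varphi_2$, and then to each new part with $\varphi_3$. The set $E_j$ of edges cut in round $j$ has capacity at most $\varphi_j\mu(U)$. Define
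$$\pi_x=\sum_{j=1}^3\varphi_j^{-1}\sum_{e\in E_j,\ e\ni x}w_e.$$
Then $\pi(U)\le6\mu(U)$, so some final part $S_3$ has $\pi(S_3)\le6\mu(S_3)$. Let $S_3\subseteq S_2\subseteq S_1\subseteq S_0=U$ be the parts containing it in the successive rounds. For $T\subseteq S_3$ put
$$\Psi(T)=\pi(T)+\alpha^{-1}w(T,S_3\setminus T),$$
and for nonempty $T$ put $\psi(T)=\Psi(T)/\mu(T)$. We have $\psi(S_3)\le6$. An edge from $T$ to $S_j\setminus T$ lies inside $S_3$ or was cut after round $j$. Therefore
$$w(T,S_j\setminus T)\le\varphi_{j+1}\Psi(T),\qquad j=0,1,2,3. \tag{11}$$

Call a nonempty $X\subseteq S_3$ *tight* if $\psi(T)>\psi(X)$ for every nonempty $T\subsetneq X$. Each nonempty $T\subseteq S_3$ contains a tight set $X$ with $\psi(X)\le\psi(T)$. For $T\subseteq X$ we have
$$\Psi(T)+\Psi(X\setminus T)=\Psi(X)+2\alpha^{-1}w(T,X\setminus T).$$
Hence a tight set $X$ is connected and satisfies
$$\Psi(T)\le\psi(X)\mu(T)+2\alpha^{-1}w(T,X\setminus T)\qquad(T\subseteq X). \tag{12}$$
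If $X$ is not $\alpha$-expanding, apply (12) to both sides of a violating cut. It follows that $X$ contains two disjoint tight sets with $\psi\le\psi(X)+2$.

Suppose that no tight set with $\psi\le8$ is $\alpha$-expanding. Start from a tight set with $\psi\le6$, split it, and split both resulting sets. This gives four disjoint connected sets $T\subsetneq S_3$ with $\psi(T)\le10$. By (11), each satisfies $w(T,S_j\setminus T)\le\varphi_j\mu(T)$ for $j=1,2,3$. Each is therefore adjacent to all three sets $R(S_j)\subseteq S_{j-1}\setminus S_j$, which are disjoint and connected. Contraction gives a $K_{3,3}$ minor, contrary to planarity.

So there is a tight $\alpha$-expanding set $X$ with $\psi(X)\le8$. Inequality (11) with $j=0$ gives (i). For $T$ as in (ii), expansion and (12) give $\Psi(T)\le10\alpha^{-1}w(T,X\setminus T)$, and (11) gives (ii).

For an arbitrary graph take $S_3=U$ and $\pi=0$. Then $\psi(U)=0$ and $w(T,U\setminus T)=\alpha\Psi(T)$. Split as before, always keeping the tight set with fewer nodes. A single node is $\alpha$-expanding, so we reach a tight $\alpha$-expanding set with $\psi\le2\log_2m$. This gives (i), and (12) gives (ii). ∎

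A fragment can safely be merged with others if it is also expanding with respect to the edges that leave it. This is the boundary-linkedness of [8]. Fix weights $\nu$ and $0<\delta\le1/2$. For $x\in X\subseteq V$ put
$$\nu^X_x=\nu_x+w(\{x\},\bar V\setminus X).$$
Call $X$ *linked* if it is $\delta/(2\gamma)$-expanding for $\nu^X$. Linked sets are connected, and single nodes are linked.

**LEMMA 4.3.** *Every $U\subseteq V$ has a partition into linked sets such that the total capacity between different parts is at most $2\delta(\nu(U)+w(\partial U))$.*

*Proof.* Apply Lemma 4.2 with $\mu=\nu^U$ and $\alpha=\delta/\gamma$. If $T\subseteq X$ and $\mu(T)\le\mu(X)/2$, then
$$\nu^X(T)=\mu(T)+w(T,U\setminus X)\le(\gamma/\delta+\gamma)\,w(T,X\setminus T).$$
Thus $X$ is linked. Replacing $U$ by $U\setminus X$ decreases $\nu(U)+w(\partial U)$ by
$$\mu(X)-w(X,U\setminus X)\ge(\delta^{-1}-1)\,w(X,U\setminus X)\ge\frac{w(X,U\setminus X)}{2\delta}.$$
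Repeat until nothing remains, and sum these inequalities. ∎

**LEMMA 4.4.** *Suppose that every family of disjoint nonempty sets $S\subseteq V$ with $w(\partial S)\le\nu(S)$ has at most $K$ members. Let $q\ge1$ be an integer and $\xi=1/(256\gamma(q+1)^2)$. There is a decomposition in which $\Omega_1,\dots,\Omega_n$ are $\xi$-expanding for $\nu$ and*
$$w(T,(\Omega_0\setminus T)\cup\{o\})\ge\xi\nu(T)\qquad\text{for all }T\subseteq\Omega_0.$$
*If $q\ge K$, then $n\le K$. If $G$ is planar and $q\ge3$, then $n\le K(q+1)/(q-2)$.*

*Proof.* Take $\delta=1/(32(q+1))$. Among all partitions of $V$ into linked sets, choose one with the least total capacity between different parts. Call a part $X$ *closed* if $w(\partial X)\le\nu(X)$, and *open* otherwise. There are at most $K$ closed parts.

*Ordering the open parts.* Let $U$ be a nonempty union of open parts. Repartitioning $U$ by Lemma 4.3 cannot lower the total capacity. Summing over the parts in $U$, we get
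$$\sum_{X\subseteq U}w(X,U\setminus X)\le4\delta\bigl(\nu(U)+w(\partial U)\bigr)\le8\delta\sum_{X\subseteq U}w(\partial X).$$
Some part in $U$ therefore has $w(X,U\setminus X)\le8\delta w(\partial X)$. Removing such parts one at a time orders the open parts as $X_1,X_2,\dots$ with
$$w\Bigl(X_j,\bigcup_{i>j}X_i\Bigr)\le8\delta\,w(\partial X_j). \tag{13}$$

*Merging.* We collect the parts into groups. The first member of a group is its *founder*. Initially $\{o\}$ founds the boundary group, and every closed part founds an interior group. Process $X_1,X_2,\dots$ in order. If $X_j$ is adjacent to more than $q$ interior groups, it founds a new interior group. Otherwise it joins the group, possibly the boundary group, to which it has the largest capacity. By (13) this capacity is at least
$$\frac{1-8\delta}{q+1}\,w(\partial X_j)\ge24\delta\,w(\partial X_j)>0. \tag{14}$$
Let $\Omega_1,\dots,\Omega_n$ be the final interior groups, and let $\Omega_0\cup\{o\}$ be the final boundary group.

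If $q\ge K$, no new group is ever founded, so $n\le K$. If $G$ is planar, delete $\Omega_0$ and contract the interior groups, which are connected. The resulting simple planar graph has $n$ nodes and at most $3n$ edges. Every new founder supplies at least $q+1$ edges to older groups. Thus $(q+1)(n-K)\le3n$, which is the stated bound.

*Cuts along whole parts.* Let $P$ be a group and $Y\subseteq P$ a union of members other than the founder. By (14), each $X\subseteq Y$ has capacity at least $24\delta w(\partial X)$ to earlier members of $P$. By (13), the edges between different members of $Y$ have total capacity at most $8\delta\sum_{X\subseteq Y}w(\partial X)$. All members of $Y$ are open, so
$$w(Y,P\setminus Y)\ge16\delta\sum_{X\subseteq Y}w(\partial X)\ge16\delta\,\nu(Y). \tag{15}$$

*Arbitrary cuts.* Let $T\subseteq P\setminus\{o\}$. For each member $X\ne\{o\}$ of $P$, let $X'$ be the one of $X\cap T$ and $X\setminus T$ with smaller $\nu^X$-weight, breaking ties arbitrarily. Since the members are linked,
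$$\sum_X\nu^X(X')\le\frac{2\gamma}{\delta}\,w(T,P\setminus T). \tag{16}$$
Let $Y$ be the union of the members with $X'=X\setminus T$. The sets $T$ and $Y$ differ exactly on $\bigcup X'$. If $P$ is the boundary group, its founder is outside $Y$. For an interior group we arrange this by exchanging $T$ and $P\setminus T$ if necessary, keeping the sets $X'$ fixed.

An edge from $Y$ to $P\setminus Y$ joins different members. It is either cut by $T$ or has an end in some $X'$. Using (15), (16) and $16\delta\le1$, we obtain
$$\nu(T)\le\nu(Y)+\sum_X\nu(X')\le\frac1{16\delta}\Bigl(w(T,P\setminus T)+\sum_X\nu^X(X')\Bigr)\le\frac{\gamma}{4\delta^2}\,w(T,P\setminus T).$$
Since $4\delta^2/\gamma=\xi$, both cut inequalities follow. ∎

We now combine the two sections. Take $w,\nu$ from Lemma 3.1, and apply Lemma 4.4 to the weights $\eta\nu$, with $K=\lfloor k/(1-\eta)^3\rfloor$. Lemma 3.2 with $\alpha=\eta\xi$ gives
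$$\Theta\ge\frac{\eta^6}{2^{26}\beta^2\gamma^2(q+1)^4}\,\lambda_{k+1}. \tag{17}$$

For a planar graph and $0<\varepsilon\le1$, choose $\eta=\varepsilon/12$ and $q=2+\lceil6/\varepsilon\rceil$. Then $q+1\le10/\varepsilon$ and
$$n\le(1+\varepsilon/3)(1+\varepsilon/2)k\le(1+\varepsilon)k,$$
while $\beta$ and $\gamma$ are absolute constants. For an arbitrary graph choose $\eta=1/(4k+4)$ and $q=k$. Then $(1-\eta)^3>k/(k+1)$, so $K=k$ and $n\le k$, while $\beta$ and $\gamma$ are $O(\log2m)$. We have arrived at the main result.

**THEOREM 4.1.** *There is an absolute constant $c\in(0,1]$ with the following property. Let $A$ have the form (2), let $D$ be a positive diagonal matrix, and let $1\le k<m$ with $\lambda_{k+1}>0$.*

(i) *If $G$ is planar and $0<\varepsilon\le1$, there is a decomposition with at most $(1+\varepsilon)k$ connected subdomains and*
$$\Theta\ge c\,\varepsilon^{10}\lambda_{k+1}.$$

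(ii) *For every $G$ there is a decomposition with at most $k$ connected subdomains and*
$$\Theta\ge\frac{c\,\lambda_{k+1}}{k^{10}\log^4(2m)}.$$

For $t>0$ let $N(t)$ be the number of eigenvalues below $t$. Let $n(t)$ be the least number of subdomains in a decomposition of quality at least $t$. This number plays the role of the number of enclosed layers.

**COROLLARY 4.1.** *If $G$ is planar and $0<\varepsilon\le1$, then*
$$N(t)\le n(t)\le(1+\varepsilon)\,N\!\left(\frac{t}{c\varepsilon^{10}}\right).$$
*If moreover $\lambda_k<t\le c(k+1)^{-10}\lambda_{k+1}$, then $n(t)=N(t)=k$.*

*Proof.* The first inequality follows from (4). For the second, use Theorem 4.1 with $k=N(t/(c\varepsilon^{10}))$. If this number is $0$, take $\Omega_0=V$, and if it is $m$, take single nodes. For the last assertion choose $\varepsilon=1/(k+1)$. ∎

Since the planar constant does not depend on the mesh, the result carries over to the differential equation.

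**COROLLARY 4.2.** *Let $\sigma$ and $g$ be positive and continuous on the closed unit square $\Omega$. Let $\Lambda_j(\cdot)$ denote the Neumann eigenvalues of $-\operatorname{div}(\sigma\nabla p)=\Lambda gp$. For $k\ge1$ and $0<\varepsilon\le1$, the square can be divided into at most $(1+\varepsilon)k$ connected polygonal regions $\Omega_i$ with*
$$\Lambda_2(\Omega_i)\ge c'\varepsilon^{10}\Lambda_{k+1}(\Omega),$$
*where $c'>0$ is absolute.*

*Proof.* Take a square grid with more than $k$ cells, of size $h$ so small that $\sigma$ and $g$ vary by at most a factor two on each $3\times3$ block. Use the cells as nodes, with no edges to $o$. Let $c_{xy}$ be the value of $\sigma$ at the midpoint of the common side, and let $d_x$ be $h^2$ times the value of $g$ at the center. Below, $C$ denotes absolute constants.

Interpolate a vector $u$ bilinearly between the centers, and extend it constantly in the normal direction near the boundary. The result $p$ satisfies $\int\sigma|\nabla p|^2\le Cu^{\mathrm T}Au$ and $u^{\mathrm T}Du\le C\int gp^2$. Hence $\Lambda_{k+1}(\Omega)\le C\lambda_{k+1}$.

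Apply Theorem 4.1(i). The set $\Omega_0$ is empty, since otherwise $\Theta=0$. For $p\in H^1(\Omega_i)$ let $u$ be its vector of cell means. The Poincaré inequality on pairs of adjacent cells gives $\mathcal E_{\Omega_i}(u)\le C\int_{\Omega_i}\sigma|\nabla p|^2$. Together with the Poincaré inequality on single cells, this yields
$$\Lambda_2(\Omega_i)^{-1}\le C\bigl(\Theta^{-1}+h^2\max(g/\sigma)\bigr).$$
Choose $h$ so that also $h^2\max(g/\sigma)\le\Lambda_{k+1}(\Omega)^{-1}$. ∎

## 5. THE DEFLATED ICCG METHOD

In this section $A$ is positive definite, $D$ is its diagonal, and we solve $Au=b$. Let $M=LL^{\mathrm T}$ be the IC factorization without fill. Let $\omega$ be the largest number of nonzeros in a column of $L$. For a five-point matrix $\omega\le5$ in any ordering.

Take a decomposition with $\Theta>0$, and let the columns of $Z$ be the indicator vectors of $\Omega_1,\dots,\Omega_n$. They can be stored with one integer per node. As in [21], define
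$$P=I-Z(Z^{\mathrm T}AZ)^{-1}Z^{\mathrm T}A.$$
Deflated ICCG applies CG with preconditioner $M$ to $APy=P^{\mathrm T}b$. An iterate $y_j$ gives the approximation $\tilde u=Z(Z^{\mathrm T}AZ)^{-1}Z^{\mathrm T}b+Py_j$, whose residual $r=b-A\tilde u$ satisfies $Z^{\mathrm T}r=0$.

The estimates below, in terms of local eigenvalues, are of a standard type [6, 16, 17]. What Theorem 4.1 adds is that, for every planar medium, subdomains exist on which these eigenvalues are large.

**THEOREM 5.1.** *The nonzero eigenvalues of $M^{-1}AP$ lie in $[\Theta/\omega,2)$, and every approximation satisfies*
$$\|u-\tilde u\|_A^2\le\frac1{\theta_0(\Omega_0)}\sum_{x\in\Omega_0}\frac{r_x^2}{d_x}+\sum_{i=1}^n\frac1{\theta(\Omega_i)}\sum_{x\in\Omega_i}\frac{r_x^2}{d_x}. \tag{18}$$
*If $G$ is planar and the decomposition is that of Theorem 4.1(i), the effective condition number is at most $2\omega/(c\varepsilon^{10}\lambda_{k+1})$.*

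*Proof.* The IC splitting of an M-matrix is a convergent regular splitting [15], so the eigenvalues of $M^{-1}A$ lie in $(0,2)$. The diagonal of $M$ is $D$. The Cauchy–Schwarz inequality, applied to each column of $L$, therefore gives $v^{\mathrm T}Mv\le\omega\,v^{\mathrm T}Dv$.

The matrix $AP$ is symmetric and
$$v^{\mathrm T}APv=\min_z\,(v-Zz)^{\mathrm T}A(v-Zz).$$
This is at most $v^{\mathrm T}Av$. It is at least the middle expression in (4), evaluated at $v$, because that expression is unchanged by subtracting $Zz$. Hence $v^{\mathrm T}APv\ge(\Theta/\omega)v^{\mathrm T}Mv$ on a subspace of codimension $n$. The kernel of $AP$ has dimension $n$, so the eigenvalue bounds follow.

For $e=u-\tilde u$ we have $\|e\|_A^2=r^{\mathrm T}e$. Since $Z^{\mathrm T}r=0$, we may subtract from $e$ in this product its $D$-weighted mean on each $\Omega_i$, $i\ge1$. By (3) and the Cauchy–Schwarz inequality, $r^{\mathrm T}e$ is at most $\|e\|_A$ times the square root of the right side of (18). ∎

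For comparison, diagonal scaling with the first $k$ exact eigenvectors deflated has effective condition number $\lambda_m/\lambda_{k+1}\ge1/\lambda_{k+1}$.

*Remark 5.1.* The constants in (18) belong to independent local problems. The resulting termination criterion does not rely on a Ritz value of the global iteration, whose late convergence caused the failure reported in [21]. It controls the energy norm. We do not claim a contrast-independent bound in the Euclidean norm.

*Remark 5.2.* One decomposition serves a whole family of contrasts. Multiply the conductances inside $\Omega_i$ (inside $\Omega_0\cup\{o\}$ for $i=0$) by arbitrary factors $s_i>0$. Change the other conductances in any way that keeps the new diagonal at most $\Gamma s_id_x$ on $\Omega_i$. By (3), the new quality is at least $\Theta/\Gamma$, whatever the ratios $s_i/s_j$.

## 6. A THREE-DIMENSIONAL EXAMPLE

In three dimensions, many small bodies can each drain into all of $k$ large bodies. A subdomain of good quality contains cells of at most one large body, and so retains only one of the $k$ outlets of a small body. Planarity excludes this configuration, since it contains $K_{3,3}$.

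Fix $k,n\ge1$ and take a grid of $2k\times(2n+2)\times3$ cells with no-flow boundaries. Use the seven-point scheme, with $c_{xy}$ the harmonic mean of the two cell permeabilities, and let $D$ be the diagonal of $A$. For a small $t>0$, and for $1\le i\le k$, $1\le j\le n+1$, assign the following permeabilities.

| Cells | Permeability |
|---|---|
| Lower bars $H_i=\{(2i,\cdot,1)\}$ | $t^{-1}$ |
| Head cells $(1,2j,3)$ and $(2,2j,3)$ | $1$ |
| Other cells of the upper bars $B_j=\{(\cdot,2j,3)\}$ | $t$ |
| Windows $(2i,2j,2)$ | $t^2$ |
| All remaining cells (shale) | $t^3$ |

Each conductance lies between the smaller of its two permeabilities and twice that value. Constants in $O(\cdot)$ may depend on $k$ and $n$.

We first bound $\lambda_{k+1}$ from below. Let $u$ vanish at the $k$ cells $(2i,1,1)$, and put $\mathcal E=u^{\mathrm T}Au$. If a cell $x$ is joined to one of these cells by a path with all permeabilities at least $s$, then $u_x^2=O(\mathcal E/s)$. Since $d_x\le12\sigma_x$, the cells other than head cells contribute $O(\mathcal E/t)$ to $u^{\mathrm T}Du$.

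Let $\Delta_{ij}=u(2i,2j,3)-u(2i,2j,1)$. The two vertical edges at each window have conductance at least $t^2$, so $\sum_{i,j}\Delta_{ij}^2\le2\mathcal E/t^2$. A head cell $x$ of $B_j$ satisfies $u_x=\Delta_{ij}+O(\sqrt{\mathcal E/t})$ for every $i$. Averaging over $i$ gives
$$u_x^2\le\frac2k\sum_i\Delta_{ij}^2+O(\mathcal E/t).$$
Each upper bar has two head cells, with $d_x=1+O(t)$. Thus
$$u^{\mathrm T}Du\le\Bigl(\frac{8}{kt^2}+O(t^{-1})\Bigr)\mathcal E,$$
and the min-max principle gives $\lambda_{k+1}\ge kt^2/9$ for small $t$.

Now take any decomposition with at most $n$ subdomains. If $\Omega_0$ is nonempty, then $\Theta=0$. Otherwise some subdomain $\Omega$ contains head cells of two different upper bars, one of which we call $B_j$. There are two cases.

1. Suppose $\Omega$ meets two lower bars. Use the indicator of one of them in (3). The numerator is $O(t^2)$ and the denominator is at least $1/(2t)$, so $\theta(\Omega)=O(t^3)$.

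2. Suppose $\Omega$ meets at most one lower bar. Use the indicator of $B_j$ together with its $k$ windows. Inside $\Omega$, it changes across at most one edge from a window to a lower bar, and otherwise only across edges to shale. The numerator is at most $2t^2+O(t^3)$ and the denominator is at least $1/2$.

In both cases $\theta(\Omega)<5t^2$ for small $t$. There are finitely many decompositions. By continuity, the strict inequality $\Theta<45\lambda_{k+1}/k$ therefore persists if a sufficiently weak edge to $o$ is added. We conclude:

**THEOREM 6.1.** *For all $k,n\ge1$ there is a positive definite seven-point matrix of the form (2) and of order $12k(n+1)$ such that, with $D$ its diagonal, every decomposition with at most $n$ subdomains has*
$$\Theta\le45\,\lambda_{k+1}/k.$$

## 7. CONCLUSIONS

For diffusion matrices of the form (2) with a planar graph, Neumann bracketing can be reversed. Up to a factor $1+\varepsilon$ in the count, and a factor in the level that depends only on $\varepsilon$, the number of small eigenvalues is the least number of connected regions that each have a single slow mode and that leave a remainder with none. In this sense the explanation given in [21] for straight layers holds for every planar medium, with no assumption on the contrast and no gap in the spectrum. The regions give projection vectors for deflated ICCG and an energy error bound with locally computable constants.

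In three dimensions a contrast-independent converse still holds. With $k$ subdomains its worst-case loss is at least of order $k$ and at most of order $k^{10}\log^4m$. We do not know the correct power of $k$, or whether the logarithm can be removed. The constant in (17) is far too small to predict iteration counts, and the proof selects the subdomains by an extremal argument. Finding subdomains of comparable quality at a cost close to that of one linear solve remains open.
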